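\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\child}{child}

\title{An Asymptotically Sharp Lower Bound on the Dual Degeneracy\\ of Quadratic Optimal Transport Between Positive Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local analyses of Newton-type methods for optimal transport often assume both primal and dual nondegeneracy. The primal condition holds for almost all marginals. We prove that the two conditions are incompatible for the full problem between two $n\times n$ images, $n\ge2$, with positive pixel masses and squared Euclidean cost. Whenever some optimal plan is primal nondegenerate, the set of optimal plans has dimension between $\max\{1,h-4n+3\}$ and $2(n-1)^2$, where $h$ is the least number of pixels carrying half of the combined mass. The upper bound is attained, and the lower bound is asymptotically sharp for every limiting ratio $h/n^2\in(0,1]$. A construction based on the lattice $E_8$ shows that no lower bound proportional to $h$ holds in dimension nine. For uniformly random marginals, however, the solution set has dimension at least $n^d/50$ with overwhelming probability in every dimension $d\ge2$, provided that $n\ge128$. Finally, for uniformly random planar images, the finest-level subproblems of a multiscale method have solution sets of dimension $\Omega(n^2)$ with probability tending to one. This holds for every generic coarse cost fixed in advance, provided that the active sets contain the refined coarse support and stay in a set of $O(n^2)$ edges determined by that support.
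\end{abstract}

\section{Introduction}

Optimal transport (OT) between grayscale images, with the squared Euclidean cost, is a standard benchmark for large-scale linear programming (LP). Two images with $N=n^2$ pixels give an LP with $N^2$ variables, whose basic solutions have at most $2N-1$ positive entries. Multiscale methods \cite{OR,Sch,SZDD} exploit this sparsity by predicting a small active set from a coarser problem.

Sun, Zhang, Diao and Dai \cite{SZDD} combine such a framework with an interior-point relaxation method. Their results on support identification and local quadratic convergence \cite[Theorems 2 and 5]{SZDD} assume primal and dual nondegeneracy. Equivalently, the optimal plan must be unique and have exactly $2N-1$ positive entries. They prove the primal condition for almost all marginals \cite[Theorem 1]{SZDD}. They obtain the dual condition at the coarse levels by moving the cell representatives at random. The finest level, however, has the original cost. It is therefore natural to ask whether their genericity theorem can be improved to give both conditions, at least for a substantial set of images.

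We show that this is impossible for every pair of positive images, and we determine the size of the failure. Table~\ref{tab} illustrates the result for images in which no pixel has more than twice the mean mass.

\begin{table}[h]
\centering
\caption{Bounds on the dimension of the set of optimal plans, valid for almost every pair of positive images with peak-to-mean ratio at most two}
\label{tab}
\begin{tabular}{ccccc}
\hline
Resolution & $32\times32$ & $128\times128$ & $512\times512$ & $2048\times2048$\\
\hline
At least & 387 & 7\,683 & 129\,027 & 2\,088\,963\\
At most & 1\,922 & 32\,258 & 522\,242 & 8\,380\,418\\
\hline
\end{tabular}
\end{table}

Two lines of earlier work are relevant. The first gives conditions for uniqueness. The quadratic problem has a unique solution when the source has a density \cite{Bre}. Ford \cite{Ford26} bounds the Wasserstein diameter of the solution set when a marginal is close to a regular measure. For finite problems, Klatt, Munk and Zemel \cite{KMZ} relate dual nondegeneracy to conditions on the cost and derive almost sure uniqueness statements.

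The second describes how uniqueness fails. Alternative optima arise from cycles of zero cost \cite{Ford25}, and the dimension of the solution set is the cycle number of the largest optimal support (see, e.g., \cite{Yos}). Grids contain many cycles of zero cost because the cost is separable, a property exploited in \cite{ABGV}. Thus it is well known that grid problems \emph{can} have several solutions. These descriptions do not decide whether such cycles must occur in the optimal support, or how many occur. We are not aware of an earlier lower bound that holds for almost all marginals.

Our contributions are as follows. All of them concern the squared Euclidean cost and positive marginals on a full grid with $N=n^d$ points, where $n,d\ge2$.

\begin{itemize}
\item Structurally, we prove that a primal nondegenerate optimal plan is never unique. For $d=2$, the solution set then has dimension at least $h-4n+3$, where $h$ is the least number of pixels carrying half of the combined mass (Theorem~\ref{main}).

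\item Constructively, we show that this bound is asymptotically sharp when $h$ is proportional to $N$. For $d=9$, we construct nondegenerate marginals with $h=\Omega(N)$ whose solution sets have dimension $o(N)$ (Theorem~\ref{sharp}).

\item Probabilistically, we prove a lower bound of $N/50$ for uniformly random marginals, for all $d\ge2$ and $n\ge128$ (Theorem~\ref{random}). For such marginals in the plane, we also prove a linear lower bound for multiscale subproblems. Here the coarse cost must be generic, and the active set must lie between the refined coarse support and a linear-size set determined by it (Theorem~\ref{multi}).
\end{itemize}

Section~\ref{pre} introduces the problem and its tight graph. Section~\ref{lattice} proves the deterministic lower bound, and Section~\ref{examples} studies its sharpness. Section~\ref{prob} treats random marginals and multiscale subproblems. Section~\ref{conc} concludes the paper. Two longer proofs are given in the appendix.

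\medskip\noindent\textbf{Notation.} We write $u\cdot v$ for the inner product, $\|u\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the coordinate vectors. The cardinality of a finite set $S$ is $|S|$. Asymptotic notation refers to $n\to\infty$ unless stated otherwise.

\section{Preliminary}\label{pre}

Let $n,d\ge2$ and $N=n^d$. Let $\U$ and $\V$ be two copies of $\{0,\dots,n-1\}^d$. Denote by $\D$ the set of positive marginals $b=(\mu,\nu)$ with equal total masses. It is an open cone in a space of dimension $2N-1$, which we equip with Lebesgue measure. For $b\in\D$, the full problem is
\begin{equation}\label{full}
\min\ \sum_{u,v}\|u-v\|^2X_{uv}\quad\text{s.t.}\quad X\mathbf 1=\mu,\quad X^\top\mathbf 1=\nu,\quad X\ge0.
\end{equation}
The subproblem on an active set $\N\subseteq\U\times\V$ requires in addition that $X$ be supported on $\N$.

We regard subsets of $\U\times\V$ as bipartite graphs on $\U\cup\V$. As in \cite{SZDD}, a feasible plan is \emph{primal nondegenerate} if its support is connected. A dual solution is \emph{dual nondegenerate} if the edges of zero reduced cost form a forest.

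Let $\E\subseteq\D$ be the set of marginals for which every feasible plan is primal nondegenerate. A disconnected support forces an equality between proper partial sums of $\mu$ and $\nu$. Hence $\D\setminus\E$ has measure zero \cite[Section 3.3]{SZDD}.

We study two quantities:
\begin{align*}
\delta(b)&:=\text{the dimension of the solution set of \eqref{full}},\\
h(b)&:=\text{the least number of components of $b$ whose sum is at least }\tfrac12\|b\|_1.
\end{align*}
Clearly $h(b)\le N$. If no component of $b$ exceeds $\Lambda$ times the mean, then $h(b)\ge N/\Lambda$.

Expanding the square in \eqref{full}, we write the dual constraints as
\begin{equation}\label{fenchel}
\varphi(u)+\psi(v)\ge u\cdot v,\qquad u\in\U,\ v\in\V.
\end{equation}
The pairs attaining equality form the \emph{tight graph} $T$. We call $(\varphi,\psi)$ an \emph{integral conjugate pair} if it is integer-valued, satisfies \eqref{fenchel} and $\varphi(0)=0$, and its tight graph has no isolated vertex. In that case,
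\begin{equation}\label{conj}
\varphi(u)=\max_{v\in\V}\{u\cdot v-\psi(v)\},\qquad \psi(v)=\max_{u\in\U}\{u\cdot v-\varphi(u)\}.
\end{equation}
Along each axis-parallel line, the increments of either function therefore form a nondecreasing sequence in $\{0,\dots,n-1\}$. In particular, there are only finitely many integral conjugate pairs. The next two lemmas are standard.

\begin{lemma}\label{face}
Suppose that \eqref{full} has a primal nondegenerate optimal plan $X^*$. Then the dual solution with $\varphi(0)=0$ is unique and is an integral conjugate pair. Its tight graph $T(b)$ is connected and is the support of an optimal plan. For every $\N$ containing the support of $X^*$, the solution set of the subproblem has dimension $|T(b)\cap\N|-2N+1$. In particular,
\begin{equation}\label{dim}
\delta(b)=|T(b)|-2N+1.
\end{equation}
\end{lemma}
\begin{proof}
Equality holds in \eqref{fenchel} on the connected support of $X^*$. Starting from $\varphi(0)=0$, these equations determine all values of $\varphi$ and $\psi$, and the values are integers.

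By complementary slackness, the solutions of the subproblem are the feasible plans supported on $T(b)\cap\N$. Every edge of this graph outside the support of $X^*$ closes a cycle with that support. Sending small flows around these cycles gives a solution that is positive on all of $T(b)\cap\N$. The marginal constraints on this connected graph have rank $2N-1$, which gives the dimension.
\end{proof}

Thus, under primal nondegeneracy, dual nondegeneracy is equivalent to $\delta(b)=0$.

\begin{lemma}[Minty \cite{Min}]\label{minty}
Any two tight pairs $(u,v)$ and $(u',v')$ satisfy
\[
\|u-u'\|^2+\|v-v'\|^2\le\|(u+v)-(u'+v')\|^2.
\]
Consequently, $(u,v)\mapsto u+v$ is injective on $T$, and $|T|\le(2n-1)^d$.
\end{lemma}
\begin{proof}
Adding \eqref{fenchel} at $(u,v')$ and $(u',v)$ gives $(u-u')\cdot(v-v')\ge0$.
\end{proof}

\section{Exploiting the Lattice Structure of OT Problems}\label{lattice}

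This section counts the edges of a planar tight graph exactly. We then deduce the lower bound and its consequences for active sets.

\subsection{Counting Tight Edges in the Plane}

Let $d=2$, and let $(\varphi,\psi)$ be an integral conjugate pair. Let $\bar\varphi$ be the lower convex envelope of $\varphi$ on $P=[0,n-1]^2$. By \eqref{conj}, $\bar\varphi=\varphi$ on $\U$. The maximal regions on which $\bar\varphi$ is affine subdivide $P$ into convex lattice polygons. We refer to their edges as \emph{sides}. For $v\in\V$, define
\[
F_v:=\{u\in P\mid\bar\varphi(u)=u\cdot v-\psi(v)\}.
\]
This is a polygon, a side or a vertex of the subdivision. Its lattice points are exactly the neighbors of $v$ in $T$.

\begin{lemma}\label{pick}
Every polygon $F$ of the subdivision equals $F_v$ for exactly one $v\in\V$.
\end{lemma}
\begin{proof}
Let $g$ be the gradient of $\bar\varphi$ on $F$. A lattice triangle of least positive area in $F$ contains no other lattice point. By Pick's theorem its area is $1/2$, so two of its edge vectors form a basis of $\Z^2$. Since $\bar\varphi$ is integral at its vertices, $g\in\Z^2$.

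The polygon has vertices $u$ and $u'$ with $u_1\ge1$ and $u_1'\le n-2$. By convexity,
\[
0\le\varphi(u)-\varphi(u-e_1)\le g_1\le\varphi(u'+e_1)-\varphi(u')\le n-1.
\]
The same holds for $g_2$. Hence $g\in\V$, and \eqref{conj} gives $F_g=F$. Conversely, $F_v=F$ forces $v=g$.
\end{proof}

The integrality argument is special to the plane. See \cite[Remark 3.1]{MT} for a nonintegral gradient in dimension three.

\begin{proposition}\label{count}
Let $T$ be the tight graph of an integral conjugate pair with $d=2$. Set $\gamma=|T|-2N+1$, and let $k$ be the number of vertices of $T$ with degree at least two. Then
\[
\gamma\ge\max\{1,\ k-4n+3,\ (k-5)/3\}.
\]
\end{proposition}
\begin{proof}
For a side $s$, let $\ell_s=|s\cap\Z^2|-1\ge1$, and let $t_s$ be the number of $v\in\V$ with $F_v=s$. Let $\mathcal I$ be the set of sides not contained in $\partial P$, and let $\mathcal B$ be the set of boundary sides with $t_s>0$. Denote the numbers of polygons, interior vertices and boundary vertices by $n_2$, $n_0$ and $n_\partial$. The boundary has as many sides as vertices, so Euler's formula reads
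\begin{equation}\label{euler}
n_2-|\mathcal I|+n_0=1.
\end{equation}

At a lattice point of $P$, take the number of polygons containing it and subtract the number of sides in $\mathcal I$ containing it. The result is $0$ at an interior vertex and $1$ elsewhere. Summing over $\U$ and using \eqref{euler}, we obtain
\[
N-1=\sum_F(|F\cap\Z^2|-1)-\sum_{s\in\mathcal I}\ell_s,
\]
where $F$ ranges over the polygons. On the other hand, Lemma~\ref{pick} gives
\[
|T|-N=\sum_{v\in\V}(|F_v\cap\Z^2|-1)=\sum_F(|F\cap\Z^2|-1)+\sum_s\ell_st_s.
\]
Subtraction yields the identity
\begin{equation}\label{identity}
\gamma=\sum_{s\in\mathcal I}\ell_s(1+t_s)+\sum_{s\in\mathcal B}\ell_st_s.
\end{equation}

If $\mathcal I\neq\emptyset$, then $\gamma\ge1$. Otherwise $\bar\varphi$ is affine, with gradient $g\in\V$. One of $g\pm e_1$ lies in $\V$, and its face is a side of $P$. Hence $\mathcal B\ne\emptyset$, and again $\gamma\ge1$.

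Exactly $n_2+\sum_st_s$ targets have degree at least two. A source of degree at least two is either a vertex of the subdivision or a relative interior point of a side in $\mathcal I\cup\mathcal B$. By \eqref{euler} and \eqref{identity},
\begin{align*}
k&\le n_2+\sum_st_s+n_0+n_\partial+\sum_{s\in\mathcal I\cup\mathcal B}(\ell_s-1)\\
&=1+n_\partial+\sum_{s\in\mathcal I}(\ell_s+t_s)+\sum_{s\in\mathcal B}(\ell_s+t_s-1)\ \le\ 1+n_\partial+\gamma.
\end{align*}
We have $n_\partial\le4(n-1)$. Moreover, every boundary vertex other than a corner of $P$ is an endpoint of a side in $\mathcal I$. Therefore $n_\partial\le4+2|\mathcal I|\le4+2\gamma$. These two estimates give the remaining bounds.
\end{proof}

\subsection{Incompatibility of the Nondegeneracy Conditions}

\begin{theorem}\label{main}
Let $n,d\ge2$ and $b\in\D$. Suppose that \eqref{full} has a primal nondegenerate optimal plan, as it does for every $b\in\E$. Then the following statements hold.
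\begin{enumerate}
\item[(i)] We have $\delta(b)\ge1$. Thus the optimal plan is not unique, and dual nondegeneracy fails.
\item[(ii)] If $d=2$, then
\[
\max\Big\{h(b)-4n+3,\ \frac{h(b)-5}{3}\Big\}\le\delta(b)\le2(n-1)^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\U'$ and $\V'$ consist of the points whose last $d-2$ coordinates vanish. Suppose that $u\in\U'$ and $(u,v)\in T(b)$, and let $v'$ be the projection of $v$ onto $\V'$. Then $u\cdot v'=u\cdot v$ and $\psi(v')\le\psi(v)$, so $(u,v')\in T(b)$. The same argument applies with sources and targets exchanged.

Hence the restrictions of $\varphi$ and $\psi$ to $\U'$ and $\V'$ form a planar integral conjugate pair. By Proposition~\ref{count}, its tight graph has at least as many edges as vertices. Thus the connected graph $T(b)$ contains a cycle, and \eqref{dim} gives $\delta(b)\ge1$.

(ii) Since $T(b)$ is connected and has more than two vertices, every edge has an endpoint of degree at least two. An optimal plan is supported on $T(b)$, so these vertices carry at least half of $\|b\|_1$. Hence $k\ge h(b)$ in Proposition~\ref{count}, which proves the lower bound. The upper bound follows from \eqref{dim} and Lemma~\ref{minty}.
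\end{proof}

\begin{corollary}\label{active}
Let $d=2$ and $b\in\E$.
\begin{enumerate}
\item[(i)] The union of the optimal supports has between $2N+h(b)-4n+2$ and $(2n-1)^2$ edges.
\item[(ii)] Suppose that the subproblem on $\N$ attains the optimal value of \eqref{full}. Its solution is unique if and only if $\N$ omits exactly $\delta(b)$ edges of this union.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{face}, the union is $T(b)$, and the solution set in (ii) has dimension $\delta(b)-|T(b)\setminus\N|$. Apply Theorem~\ref{main}.
\end{proof}

\section{Sharpness of the Bounds}\label{examples}

We first give two exact examples near the uniform marginals. There $h(b)$ equals $N$.

\begin{proposition}\label{exact}
Let $d=2$. Every neighborhood of the uniform marginals contains $b,b'\in\E$ with $\delta(b)=(n-1)^2$ and $\delta(b')=2(n-1)^2$.
\end{proposition}
\begin{proof}
Let $p(u)=1/2$ if $u_1+u_2$ is odd, and $p(u)=0$ otherwise. The pair
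\[
\varphi(u)=\tfrac12\|u\|^2+p(u),\qquad\psi(v)=\tfrac12\|v\|^2-p(v)
\]
satisfies \eqref{fenchel}. Its tight graph consists of the diagonal and one edge for each pair of adjacent pixels. It has $N+2n(n-1)$ edges.

For the second example, take $\varphi(u)=\sum_iu_i(u_i+1)/2$ and $\psi(v)=\sum_iv_i(v_i-1)/2$. The slack in \eqref{fenchel} is $\sum_i(v_i-u_i)(v_i-u_i-1)/2\ge0$. It vanishes exactly when $v-u\in\{0,1\}^2$, which gives $(2n-1)^2$ edges.

Both graphs are connected and contain the diagonal. For either graph, consider the plans that are positive exactly on it and are close to the uniform diagonal plan. Their marginals form an open subset of $\D$, which meets $\E$. Now apply \eqref{dim}.
\end{proof}

\begin{remark}
The support estimate in \cite[Section 4.3]{SZDD} retains about $2\chi N$ edges. Consider the unperturbed planar problem with $b\in\E$. By Corollary~\ref{active}, $\chi=2$ always leaves room for the union of the optimal supports. By Proposition~\ref{exact}, no smaller constant does so for all $n$.
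\end{remark}

To reach smaller values of $h(b)$, we place a lattice pattern in a subcube and fill the rest of the grid while creating only $o(N)$ independent cycles. The following lemma is proved in Appendix A.

\begin{lemma}\label{embed}
Let $Q=[-\frac12,\frac12]^d$ and $B=[-r,r]^d$, where $0<r<\frac12$. Let $A$ be a symmetric positive definite integer matrix with determinant one. Assume the following.
\begin{enumerate}
\item[(a)] There is $f\in C^2(\R^d)$ with $L^{-1}I\preceq\nabla^2f\preceq LI$ for some $L\ge1$, such that $f(u)=\frac12u^\top Au$ on $B$ and $f(u)=\frac12\|u\|^2$ outside $Q$.
\item[(b)] There is a bounded function $p:\Z^d\to\R$ with
\begin{equation}\label{lip}
|p(u)-p(u')|\le\tfrac12(u-u')^\top A(u-u')\qquad\text{for all }u,u'.
\end{equation}
For large $k$, the pairs of distinct points attaining equality form a connected graph on $\{-k,\dots,k\}^d$. This graph has $(1+\kappa+o(1))(2k+1)^d$ edges as $k\to\infty$.
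\end{enumerate}
Then there are $b_n\in\E$ with $h(b_n)\ge(\vol B-o(1))N$ and $\delta(b_n)\le(\kappa\vol B+o(1))N$.
\end{lemma}

\begin{theorem}\label{sharp}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $d=2$ and $\sigma\in(0,1]$. There are $b_n\in\E$ such that both $h(b_n)$ and $\delta(b_n)$ equal $(\sigma+o(1))N$.
\item[(ii)] Let $d=9$. There are $c>0$ and $b_n\in\E$ such that $h(b_n)\ge(c-o(1))N$ and $\delta(b_n)=o(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\sigma=1$, use Proposition~\ref{exact}. Otherwise apply Lemma~\ref{embed} with $A=I$, $f=\frac12\|\cdot\|^2$, $\vol B=\sigma$, and the function $p$ from Proposition~\ref{exact}. The equality graph is the square grid, so $\kappa=1$. Theorem~\ref{main}(ii) supplies the reverse inequalities.

(ii) Let $A_8$ be the Gram matrix of the simple roots of $E_8$ \cite{CS}. It is a positive definite integer matrix with determinant one and diagonal entries two. Hence $z^\top A_8z$ is a positive even integer for all $z\in\Z^8\setminus\{0\}$. Set $A=\operatorname{diag}(A_8,1)$. For $u=(z,t)\in\Z^8\times\Z$, define
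\[
p(z,t)=\begin{cases}1/2,&\text{if $t$ is odd},\\ 1,&\text{if $t=0$ and $z_1+\dots+z_8$ is odd},\\ 0,&\text{otherwise}.\end{cases}
\]
Let $q=(u-u')^\top A(u-u')$. If $q=1$, then $z=z'$ and $|t-t'|=1$, and \eqref{lip} holds with equality. If $q\ge2$, then \eqref{lip} holds because $0\le p\le1$. Equality then requires $q=2$ and $t=t'=0$.

The equality graph on $\{-k,\dots,k\}^9$ therefore consists of the paths in the $t$-direction and $O(k^8)$ edges in the layer $t=0$. The latter include all pairs $(z,0),(z+e_i,0)$. So the graph is connected, and (b) holds with $\kappa=0$.

For (a), fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
\[
\rho(u)=\theta\big(K^{-1}\ln(4\|u\|)\big),\qquad f(u)=\tfrac12\|u\|^2+\tfrac12\rho(u)\,u^\top(A-I)u,
\]
with $\rho(0)=1$. Both $\|u\|\,\|\nabla\rho\|$ and $\|u\|^2\|\nabla^2\rho\|$ are $O(1/K)$. Hence $\nabla^2f=(1-\rho)I+\rho A+O(1/K)$ uniformly. Thus (a) holds for a large $K$ and a small $r$, and we take $c=\vol B$.
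\end{proof}

\section{Degeneracy for Random Marginals}\label{prob}

We call $b$ \emph{uniformly random} if $\mu$ and $\nu$ are independent and uniform on the probability simplex. This is the normalized form of the Lebesgue measure used in \cite[Theorem 1]{SZDD}, and $b\in\E$ almost surely.

\subsection{The Full Problem in Every Dimension}

The behavior in Theorem~\ref{sharp}(ii) is exceptional. A spanning tree supports a plan for only about a fraction $4^{-N}$ of all marginals, and there are far fewer than $4^N$ integral conjugate pairs. A typical tight graph must therefore contain exponentially many spanning trees.

\begin{lemma}\label{entropy}
The number of integral conjugate pairs is at most $(n\,4^{4n})^{N/n^2}(10/3)^N$.
\end{lemma}
\begin{proof}
By \eqref{conj}, it suffices to count the functions $\varphi$. Fix the last $d-2$ coordinates, and suppose that the value at the origin of the resulting planar slice is known. For $u_1,u_2\ge2$ and $i=1,2$, let
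\[
a_i(u)=\varphi(u)-2\varphi(u-e_i)+\varphi(u-2e_i)\ge0.
\]
Telescoping along lines gives $\sum_ua_i(u)\le n^2$. Put $y=\min\{a_1,a_2\}$ and $w=a_1-a_2$. Since $a_1+a_2=2y+|w|$, either $\sum y\le3n^2/4$ or $\sum|w|\le n^2/2$.

Each of the arrays $y$ and $w$ determines $\varphi$ from its values on four lines. Indeed,
\[
\varphi(u)=y(u)+\max_{i=1,2}\{2\varphi(u-e_i)-\varphi(u-2e_i)\}
\]
recovers $\varphi$ from the lines $u_1\in\{0,1\}$ and $u_2\in\{0,1\}$. Likewise,
\[
\varphi(u-2e_1)=w(u)+2\varphi(u-e_1)-2\varphi(u-e_2)+\varphi(u-2e_2)
\]
recovers $\varphi$, in decreasing order of the first coordinate, from the lines $u_1\in\{n-2,n-1\}$ and $u_2\in\{0,1\}$. The increments along a line can be chosen in at most $\binom{2n-2}{n-1}\le4^{n-1}$ ways. In both cases these increments determine the values on the four lines.

We bound the numbers of arrays by generating functions. For every $0<x<1$, there are at most $x^{-3n^2/4}(1-x)^{-n^2}$ arrays $y$ in the first case. There are at most $x^{-n^2/2}\big(\frac{1+x}{1-x}\big)^{n^2}$ arrays $w$ in the second. With $x=3/7$ and $x=1/4$, respectively, both numbers are at most $(10/3)^{n^2}$.

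Each slice thus has at most $4^{4n}(10/3)^{n^2}$ possibilities. There are $N/n^2$ slices. Given a neighboring slice, the value at the origin of a slice has at most $n$ possibilities.
\end{proof}

\begin{theorem}\label{random}
Let $d\ge2$ and $n\ge128$, and let $b$ be uniformly random. Then
\[
\mathbb P\big(\delta(b)\le N/50\big)\le e^{-N/50}.
\]
\end{theorem}
\begin{proof}
Use the first $N-1$ components of $\mu$ and of $\nu$ as coordinates. The product of the two simplices has volume $((N-1)!)^{-2}$. The marginals of the unit-mass plans supported on a spanning tree form a unimodular simplex \cite[Section 6.2]{DRS}, of volume $1/(2N-2)!$. Hence $b$ lies in this simplex with probability
\[
\binom{2N-2}{N-1}^{-1}\le8N\,4^{-N}.
\]

Suppose that $b\in\E$ and $\delta(b)=j\le N/50$. An optimal basic solution is supported on a spanning tree of $T(b)$. By \eqref{dim}, the number of spanning trees of $T(b)$ is at most $\binom{2N-1+j}{j}\le(101e)^{N/50}$. We take a union bound over the integral conjugate pairs with at most $2N-1+N/50$ tight edges, and over their spanning trees. By Lemma~\ref{entropy},
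\[
\frac1N\ln\mathbb P\Big(\delta(b)\le\frac N{50}\Big)\le-\ln\frac65+\frac{\ln(101e)}{50}+\frac{4\ln4}{n}+\frac{\ln n}{n^2}+\frac{\ln(8N)}N.
\]
For $n\ge128$, the right-hand side is at most $-0.182+0.113+0.044+0.001+0.001<-1/50$.
\end{proof}

\subsection{The Subproblems of the Multiscale Method}

Corollary~\ref{active} leaves open the possibility that a sparse active set removes the degeneracy. We now exclude this for a natural class of active sets.

Let $d=2$ and let $n$ be even. Partition each image into $M=N/4$ cells of $2\times2$ pixels. For a set $\Omega$ of coarse edges, let $\child(\Omega)=\bigcup_{(I,J)\in\Omega}I\times J$.

Fix a \emph{generic} coarse cost matrix, meaning that no cycle has zero alternating cost sum. For squared distances between representatives, each such sum is a nonzero polynomial in their positions. So the condition holds almost surely when the representatives are perturbed as in \cite{SZDD}, with a joint density. For almost every $b$, the coarse problem then has a unique solution, whose support is a spanning tree $\tau(b)$.

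Fix $\chi\ge1$. For each spanning tree $\tau$, fix a set $\Omega(\tau)\supseteq\tau$ of at most $2\chi M$ coarse edges. We call $\N$ \emph{admissible} if
\begin{equation}\label{adm}
\child(\tau(b))\subseteq\N\subseteq\child(\Omega(\tau(b))).
\end{equation}
Such a subproblem is feasible, since the coarse plan can be split proportionally among the pixels. Within the bounds \eqref{adm}, $\N$ may depend on $b$ arbitrarily.

The class includes the initial active set $\child(\tau(b))$ of \cite[Section 4.1]{SZDD} and its dilation by any fixed number of cells. It also includes the refinement of the $\lfloor2\chi M\rfloor$ coarse edges of smallest exact reduced cost. The next theorem is proved in Appendix B.

\begin{theorem}\label{multi}
For every $\chi\ge1$ there is $c>0$ with the following property. Let $d=2$ and let $b$ be uniformly random. Let the generic coarse cost and the map $\Omega$ be fixed independently of $b$. With probability tending to one as $n\to\infty$ through even values, the solution set of every admissible subproblem has dimension at least $cN$ and $\ell_1$-diameter at least $c$. The convergence is uniform in the coarse cost and in $\Omega$.
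\end{theorem}

\begin{remark}
Algorithm 4 of \cite{SZDD} ranks the entries of an inexact iterate, which may depend on more than $\tau(b)$. Theorem~\ref{multi} covers its active sets only when they satisfy \eqref{adm}. Moreover, our results concern the hypotheses of \cite[Theorems 2 and 5]{SZDD}. They do not show that the algorithm converges slowly.
\end{remark}

\section{Conclusion}\label{conc}

For quadratic OT with positive marginals on a full grid of dimension at least two, primal nondegeneracy forces dual degeneracy. In the plane, the least dimension of the solution set is asymptotic to $h(b)$ when $h(b)$ is proportional to the number of pixels. For uniformly random planar images, linear degeneracy persists in all admissible finest-level subproblems, whatever generic perturbation is fixed for the coarse level. A local theory for these problems must therefore allow solution sets of large dimension. A deterministic bound proportional to $h(b)$ fails in dimension nine. We do not know whether one holds in dimensions three to eight.

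\section*{Appendix: Proofs}

\noindent\textbf{A. Proof of Lemma~\ref{embed}:}
Translate both grids by $-\lfloor n/2\rfloor\mathbf 1$, which does not change the cost. Fix a small $\eta>0$. It suffices to prove both estimates with errors $C\eta N$ for all large $n$, since we may then let $\eta\to0$ slowly. Below, $\varepsilon>0$ is sufficiently small in terms of $\eta$, and $n$ is chosen last. The constants $C$ do not depend on $\eta$, $\varepsilon$ or $n$. By (a), $\nabla f$ is a bi-Lipschitz bijection of $\R^d$ that maps $Q$ onto $Q$. Put
\[
R_1=\{\|u\|_\infty\le r-\eta\},\qquad R_2=\{r+\eta\le\|u\|_\infty\le\tfrac12-\eta\}.
\]

\emph{Step 1: a polyhedral approximation.} The height of a rational subspace $W$ is the covolume of $W\cap\Z^d$ in $W$. It is the norm of a nonzero integer vector of Pl\"ucker coordinates. So it is at least one, and only finitely many proper subspaces have height at most $1/\eta$.

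By perturbing finitely many tangent planes of $f$, we obtain $g(u)=\max_j(a_j\cdot u-c_j)$ with rational coefficients and $|g-f|\le\varepsilon$ on $Q$. We can also arrange that no difference $a_i-a_j$, $i\ne j$, lies in one of these finitely many subspaces.

Let $u\in Q$ have distance at least $\eta/2$ from $\partial Q$. Testing the subgradient inequality at distance $\sqrt\varepsilon$ from $u$ gives
\begin{equation}\label{grad}
\|v-\nabla f(u)\|\le C\sqrt\varepsilon\qquad\text{for all }v\in\partial g(u).
\end{equation}
Consider a full-dimensional region of linearity of $g$ containing some $u\in R_2$. By \eqref{grad}, its points within distance $\eta/2$ of $u$ lie within $C\sqrt\varepsilon$ of $u$. By convexity, so does the whole region. These regions are thus rational polytopes, and we denote their union by $P$.

Choose a common denominator of their vertices and of the slopes $a_j$. Let $m=n-O(1)$ be its largest multiple not exceeding $n$.

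\emph{Step 2: two tight graphs.} Let $U_1=mR_1\cap\Z^d$ and $V_1=AU_1$. Define
\[
\varphi_1(u)=\tfrac12u^\top Au+p(u),\qquad\psi_1(Au)=\tfrac12u^\top Au-p(u).
\]
By \eqref{lip}, this pair satisfies \eqref{fenchel}. By (b), its tight graph $S_1\subseteq U_1\times V_1$ is connected, and
\begin{equation}\label{S1}
|S_1|=|U_1|+|V_1|+(\kappa+o(1))|U_1|.
\end{equation}

Let $\varphi_2(u)=m^2g(u/m)$, let $\psi_2$ be its convex conjugate, and let $U_2=mP\cap\Z^d$. Let $S_2$ consist of the pairs $(u,v)\in U_2\times\Z^d$ with $v\in\partial\varphi_2(u)$, and let $V_2$ be its set of targets. The lattice points of each dilated polytope have a common neighbor $ma_j$. Polytopes that meet share a vertex, and $R_2$ is connected. Hence $S_2$ is connected.

To count $S_2$, let $F$ be a face of one of the polytopes, and let $F^*$ be the subdifferential of $g$ on the relative interior of $F$. The polytopes $F$ and $F^*$ are orthogonal and have complementary dimensions. We classify $(u,v)\in S_2$ by the face whose relative interior contains $u/m$.

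Faces of dimension $d$ contribute at most $|U_2|$ pairs. Vertices contribute at most $|V_2|+o(N)$, since the corresponding sets $F^*$ have disjoint interiors. For any other face, the direction space of $F^*$ is proper and contains some $a_i-a_j$, so its height exceeds $1/\eta$. Such a face contributes at most $(\eta+o(1))m^d\vol(F+F^*)$ pairs. The sets $F+F^*$ lie in $2Q$, and their interiors are disjoint by the argument of Lemma~\ref{minty}. Therefore
\begin{equation}\label{S2}
|S_2|\le|U_2|+|V_2|+C\eta N.
\end{equation}

\emph{Step 3: the marginals.} Let $f_m(u)=m^2f(u/m)$. For $i=1,2$ and $(u,v)\in S_i$, we have
\begin{equation}\label{close}
|\varphi_i(u)-f_m(u)|\le\varepsilon m^2,\qquad\|v-\nabla f_m(u)\|\le C\sqrt\varepsilon\,m.
\end{equation}
For $i=1$ this follows from the boundedness of $p$, and for $i=2$ from Step 1. The distance between $U_1$ and $U_2$ is at least $\eta m$. So \eqref{close} shows that $V_1$ and $V_2$ are disjoint subsets of the grid. If $(u,v)\in S_i$ and $u'\in U_j$ with $j\ne i$, then
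\begin{align*}
\varphi_j(u')+\psi_i(v)-u'\cdot v&=\varphi_j(u')-\varphi_i(u)-v\cdot(u'-u)\\
&\ge\frac{\|u'-u\|^2}{2L}-C\sqrt\varepsilon\,m\|u'-u\|-2\varepsilon m^2>0.
\end{align*}
Hence every plan supported on $S=S_1\cup S_2$ is optimal for its own marginals.

Let $X^\circ$ have mass one on each edge $(u,Au)$ with $u\in U_1$, and positive masses of total $1/N$ on the other edges of $S$. Approximate its marginals $b^\circ$ by a sequence in $\E$. There are finitely many integral conjugate pairs, so along a subsequence the dual solution is constant. By passing to a limit of optimal plans, we see that this dual solution is optimal for $b^\circ$. Its tight graph $T$ therefore contains $S$.

Let $b_n$ be a sufficiently late term of the subsequence. Then $T(b_n)=T$ and
\[
h(b_n)\ge|U_1|-O(1)\ge(\vol B-C\eta)N.
\]
Since $S_i$ is connected, the dual solution agrees with $(\varphi_i+c,\psi_i-c)$ on $U_i\cup V_i$ for some constant $c$. Thus $T\cap(U_i\times V_i)=S_i$.

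\emph{Step 4: the remaining edges.} The map $z\mapsto z+\nabla f(z)$ is a bi-Lipschitz bijection that equals $2z$ outside $Q$. For $(u,v)\in T$, we can therefore write $u+v=m(z+\nabla f(z))$ with $z\in(1+\eta)Q$. We claim that $(u,v)\in S_i$ whenever the closed ball of radius $\eta$ about $z$ lies in $R_i$.

Compare $(u,v)$ with an edge of $S_i$ whose source is a lattice point nearest to $mz$. By Lemma~\ref{minty} and \eqref{close},
\[
\|u-mz\|+\|v-m\nabla f(z)\|\le C\sqrt\varepsilon\,m.
\]
Hence $u\in U_i$. If $i=1$, then $A^{-1}v$ is a lattice point of $mR_1$, so $v\in V_1$.

If $i=2$, consider the convex function $x\mapsto g(x)-x\cdot v/m$. On the boundary of the ball, it exceeds its value at $z$ by at least $\eta^2/(2L)-C\sqrt\varepsilon\,\eta-2\varepsilon>0$. It therefore has a global minimizer in $R_2$. The face containing this minimizer in its relative interior consists of minimizers, and it has a vertex $x$. Then $(mx,v)\in S_2$, so $v\in V_2$. This proves the claim.

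All other points $z$ lie within distance $C\eta$ of $\partial B\cup\partial Q$. They account for at most $C\eta N$ integer values of $u+v$. By Lemma~\ref{minty}, $|T\setminus S|\le C\eta N$. Combining this with \eqref{dim}, \eqref{S1} and \eqref{S2} gives $\delta(b_n)\le(\kappa\vol B+C\eta)N$. \qed

\bigskip
\noindent\textbf{B. Proof of Theorem~\ref{multi}:}
We abbreviate ``with probability tending to one'' by w.h.p. Multiply $b$ by an independent variable $R>0$ with density proportional to $R^{2N-2}e^{-2R}$. Then $b$ has density proportional to $e^{-\|b\|_1}$ on $\D$, and $R/N\to1$ in probability. Each marginal is $R$ times a normalized vector of independent exponential variables. By the law of large numbers, for each $\varepsilon>0$ there is $K(\varepsilon)$ such that w.h.p.
\begin{equation}\label{tail}
\text{the cells of mass greater than $K(\varepsilon)$ have total mass at most $\varepsilon M$.}
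\end{equation}

\emph{Step 1: a separated matching.} Choose a maximal matching of $\tau=\tau(b)$ by a fixed rule. Its endpoints meet every edge of $\tau$, so w.h.p.\ they carry mass at least $R\ge2M$. By \eqref{tail} with $\varepsilon=1$, the matching has at least $c_0M$ edges, where $c_0=1/(2K(1))$.

Set $\Delta=\lceil8\chi/c_0\rceil$. At most $c_0M/2$ cells have degree greater than $\Delta$ in $\Omega(\tau)$. Discard the matching edges at these cells. From the rest, greedily select a set $S$ such that no edge of $\Omega(\tau)$ joins two different members of $S$. Then $S$ depends only on $\tau$, and w.h.p.\ $|S|\ge c_1M$, where $c_1=c_0/(4\Delta+2)$.

\emph{Step 2: independent masses.} Condition on $\tau$. The flow $x_e(b)$ on each tree edge is a linear function of $b$. Up to a null set, the conditioning restricts $b$ to the cone where all these flows are positive.

For $e=(I,J)\in S$, fix two horizontally adjacent pixels $u,u'\in I$ and two vertically adjacent pixels $v,v'\in J$. Let $a_e$ be the indicator vector of these four pixels, and set
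\[
\xi_e=\min\{x_e(b)/2,\ \mu_u,\ \mu_{u'},\ \nu_v,\ \nu_{v'}\},\qquad b^\circ=b-\sum_{e\in S}\xi_ea_e\ge0.
\]
Adding $ta_e$ to $b$ raises $x_e$ by $2t$ and changes no other tree flow. The vectors $a_e$ have disjoint supports. Hence the translate of their span through $b$ meets the cone in the orthant $\{b^\circ+\sum_et_ea_e\mid t_e>0\}$. By Fubini's theorem, given $(\tau,b^\circ)$, the variables $\xi_e$ are independent and $\mathbb P(\xi_e\ge t)=e^{-4t}$.

\emph{Step 3: the choice of a scale.} Set $K_0=1$. For $0\le i<2\Delta+2$, define
\[
t_i=(\Delta+2)K_i+3,\qquad q_i=c_1e^{-4t_i},\qquad K_{i+1}=\max\{K_i+1,\ K(q_i/16)\}.
\]
With each $e=(I,J)\in S$, associate the $b^\circ$-masses of $I$ and of its neighbors in $\Omega(\tau)$. These are at most $\Delta+1$ numbers. So there is an index $i$, depending only on $(\tau,b^\circ)$, such that at least half of the members of $S$ have no associated number in $(K_i,K_{i+1}]$. By Chebyshev's inequality, w.h.p.\ at least $q_iM/4$ of these members satisfy $\xi_e\ge t_i$. We keep only those.

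Call a cell heavy if its $b$-mass exceeds $K_{i+1}$. Apply \eqref{tail} to each of the finitely many values $q_i/16$. Then w.h.p.\ the heavy cells have total mass at most $q_iM/16$.

Now let $X$ solve any admissible subproblem. Discard $(I,J)$ if $I$ or $J$ is heavy, or if $I$ sends more than one unit to heavy cells. Each of these two rules discards at most $q_iM/16$ members. At least $q_iM/8$ members remain.

\emph{Step 4: exchanges of zero cost.} Fix a remaining member $e=(I,J)$. The $b^\circ$-masses of $I$ and $J$ are at most $K_i$. No other neighbor of $I$ is an endpoint of $S$, so each nonheavy one has $b$-mass at most $K_i$. Hence $u$ and $u'$ together send at most $1+\Delta K_i$ outside $J$, and at most $K_i$ to $J\setminus\{v,v'\}$.

The submatrix of $X$ on $\{u,u'\}\times\{v,v'\}$ thus has total mass at least $2\xi_e-(\Delta+1)K_i-1$. Each of its rows and columns has mass at most $\xi_e+K_i$. Choose a smallest entry from each of its two diagonals. The other two entries form a row or a column, so the chosen entries sum to at least
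\[
\xi_e-(\Delta+2)K_i-1\ge2.
\]
Both entries of some diagonal are therefore at least one.

Move one unit from each entry of this diagonal to the other diagonal. This preserves the marginals and stays within $\child(\tau)$. It also preserves the cost, because $(u-u')\cdot(v-v')=0$. The exchanges for different members have disjoint supports. Hence the solution set has dimension at least $q_iM/8$ and $\ell_1$-diameter at least $q_iM/2$. Finally, divide by $R$, which is at most $2N$ w.h.p. The theorem follows with $c=\min_iq_i/32$. None of the estimates depends on the coarse cost or on $\Omega$. \qed

\end{document}
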